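# Does determinacy under perfect foresight survive uncertainty? Pathwise saddle points, random FBSDEs and the role of dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear homogeneous forward-backward stochastic differential equations (FBSDEs) on an infinite horizon, with bounded random drift coefficients, $n$ forward variables of finite variation and $m$ backward variables. We assume that almost every realization of the coefficients has the saddle-path property, with nonrandom constants, and ask what follows for adapted solutions that are bounded in $L^p$. The assumption guarantees their existence if and only if $n=1$ and $p=1$. It guarantees their uniqueness if and only if $m=1$ and $p=\infty$. If all uncertainty is resolved by a fixed date, it guarantees both when $\min(n,m)=1$, and neither otherwise.

The positive results rest on a finite horizon theorem for nonlinear Lipschitz FBSDEs whose coefficients do not involve $Z$. If $n=1$, or if $m=1$ and the noise is additive, a uniform bound on the Riccati ODEs of the pathwise linearizations implies unique solvability. For $m=1$ we also construct a nonlinear infinite horizon pricing rule, assuming bounded additive noise and forcing, and that all paths in a fixed set of linearizations are uniform saddles.

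## 1. Introduction

In a model of future expectations the *fundamentals* are inherited from the past, while the *asset prices* adjust at once to what agents expect. The model is determinate if exactly one choice of prices keeps the economy from exploding. For constant coefficients, Blanchard and Kahn [4] decide this without reference to the shocks: the deterministic system must be a saddle whose stable space is a graph over the fundamentals. Determinacy under rational expectations is thereby reduced to determinacy under *perfect foresight*.

Kartala, Englezos and Yannacopoulos [12] argue that the coefficients of such models should be random, and they solve the resulting infinite horizon FBSDEs under a weak coupling condition. Their formulation raises a basic question. Each realization of the coefficients defines a deterministic economy, whose agents know the whole future of the parameters. If all these economies are determinate, is the true economy determinate too?

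We answer this for linear homogeneous systems with bounded coefficients, $n$ fundamentals and $m$ assets, assuming that the saddle-path property holds uniformly over realizations. The following table summarizes Theorem 2.5.

| Property of solutions bounded in $L^p$ | Always inherited from perfect foresight if and only if |
|---|---|
| existence | $n=1$ and $p=1$ |
| uniqueness | $m=1$ and $p=\infty$ |
| existence, or uniqueness, when uncertainty ends at a fixed date | $\min(n,m)=1$ |

In the mean-square setting of [12], neither existence nor uniqueness is inherited, even with one fundamental and one asset.

The role of dimension has a simple source. With one fundamental, the sensitivity of prices to that fundamental is an average of perfect foresight sensitivities with *positive scalar weights*. The case of one asset is dual to this. In higher dimensions the weights are matrices, and the bounds are lost.

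The averaging argument also applies to differences of solutions of nonlinear systems whose coefficients do not involve $Z$. It gives a solvability theorem on arbitrary finite horizons when $n=1$, or when $m=1$ and the noise is additive (Theorem 3.3). No monotonicity, weak coupling or nondegeneracy is needed. For classes of such systems defined by fixed compact convex sets of linearizations, its deterministic hypothesis is also necessary (Corollary 3.5).

*Preview.* Section 2 defines saddle paths, gives two examples and states the main theorem. Section 3 treats the finite horizon. Section 4 proves the positive infinite horizon results, including a nonlinear pricing rule for one asset. Section 5 contains the counterexamples.

*Literature review.* Infinite horizon FBSDEs with random coefficients were solved by Peng and Shi [16] under monotonicity, and in [17] and [12] under weak coupling. Yong [18] studied linear systems on a finite horizon through stochastic Riccati equations.

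The closest predecessor of Section 3 is the work of Ma, Wu, Zhang and Zhang [13]. For $n=m=1$ they bound the slope of the representing field by two deterministic "dominating" ODEs, and the scalar case of Corollary 3.5 is essentially contained in their method. For $n=1$ and general $m$, Zhang [19] obtained global solvability under a structural inequality, and Hua and Luo [11] under quasi-monotonicity and sign conditions. In general dimension, Fromm and Imkeller [9] described the maximal interval of solvability, and Hu, Ren and Touzi [10] dominated the norm of the slope by a scalar ODE. We take from these papers the patching of local solutions and the observation that a scalar forward difference keeps its sign. They allow forms of dependence on $Z$ that we do not treat. Our contribution here is to use the vector Riccati ODE of each realization, with no order structure, and to determine the dimensions in which this is possible.

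In discrete time, determinacy under a given Markov switching law is studied in [8], [3] and [2]. It is known from [3] that switching between determinate regimes can create indeterminacy, and from [2] that the answer depends on the stability concept. Our counterexamples satisfy a much stronger requirement than determinacy of each regime: *every* switching path is a saddle, uniformly. Neusser [15] proposed Lyapunov exponents as the random counterpart of the Blanchard–Kahn eigenvalues. Our examples show that, in continuous time and for $L^p$ notions of stability, the signs of these exponents do not decide determinacy. Their mechanism, in which the product of two oscillations has nonzero mean, is reminiscent of vibrational control [14].

## 2. Future Expectations Models And Perfect Foresight: Preliminaries And Motivating Examples

### 2.1 Mathematical preliminaries

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)$. We write $E_t=E[\,\cdot\,|\mathcal F_t]$ and denote by $\|\cdot\|_p$ the norm of $L^p(\Omega)$. Matrices carry the operator norm. The letter $c$ denotes positive nonrandom constants.

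The future expectations model of [12] has the form

$$
\begin{aligned}
dX(t)&=b(t,X(t),Y(t))\,dt+\sigma(t,X(t),Y(t))\,dW(t),\\
dY(t)&=-f(t,X(t),Y(t))\,dt+Z(t)\,dW(t),
\end{aligned}\tag{2.1}
$$

where $X\in\mathbb R^n$ has a prescribed initial value and $Y\in\mathbb R^m$. We put $\xi=(X,Y)$ and $F=(b,-f)$. A *solution* is an adapted triple, with $\xi$ continuous, such that $E[\sup|\xi|^2+\int|Z|^2dt]<\infty$ on each compact time interval. We usually omit $Z$. The noise is *additive* if $\sigma$ does not depend on $(x,y)$.

If the noise is additive and $F$ is affine, the difference of two solutions satisfies

$$
dX=(AX+BY)\,dt,\qquad dY=(CX+DY)\,dt+Z\,dW. \tag{2.2}
$$

The coefficient matrix of this system and its *adjoint* are

$$
M=\begin{pmatrix}A&B\\ C&D\end{pmatrix},\qquad
M^\dagger=-\begin{pmatrix}D^\top&B^\top\\ C^\top&A^\top\end{pmatrix}.
$$

The system with coefficient $M^\dagger$ has $m$ forward and $n$ backward variables. Let $\Phi(t,s)$ be the pathwise propagator of $\dot\xi=M\xi$. It carries the value at time $s$ to the value at time $t$, in either order of the two times.

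**Lemma 2.1.** *Let $M$ be bounded and progressively measurable.*

*(a) If $\xi$ is adapted and square integrable, and $d\xi=M\xi\,dt+dN$ for a square integrable martingale $N$, then $\xi(s)=E_s[\Phi(s,t)\xi(t)]$ for $s\le t$.*

*(b) If $(X,Y)$ and $(X^\dagger,Y^\dagger)$ solve (2.2) with coefficients $M$ and $M^\dagger$, then $\langle X,Y^\dagger\rangle+\langle Y,X^\dagger\rangle$ is a martingale.*

**Proof.** The process $\Phi(s,\cdot)$ is adapted, locally bounded and of finite variation, and $d(\Phi(s,t)\xi(t))=\Phi(s,t)\,dN(t)$. This gives (a). In (b) the drifts cancel, and there are no covariation terms because $X$ and $X^\dagger$ have finite variation. The resulting local martingale has an integrable supremum on compact intervals. $\square$

### 2.2 Saddle paths

Fix a deterministic bounded measurable path $M$. The graphs $\{y=P(t)x\}$ are transported by $\Phi$ exactly when $P$ solves the Riccati equation

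$$
\dot P=\mathcal R_M(P):=C+DP-PA-PBP. \tag{2.3}
$$

Given such a solution, the motion on the graph is $\dot x=(A+BP)x$. The deviation $u=y-Px$ of any solution of $\dot\xi=M\xi$ satisfies $\dot u=(D-PB)u$. For $s\le t$, let $\Theta(t,s)$ be the forward propagator of the first equation and $\Psi(s,t)$ the backward propagator of the second. Then

$$
\Phi(t,s)\binom{I}{P(s)}=\binom{I}{P(t)}\Theta(t,s),\qquad
(-P(s),I)\,\Phi(s,t)=\Psi(s,t)\,(-P(t),I). \tag{2.4}
$$

Transposition shows that the corresponding objects for $M^\dagger$ are

$$
P^\dagger=-P^\top,\qquad \Theta^\dagger(t,s)=\Psi(s,t)^\top,\qquad \Psi^\dagger(s,t)=\Theta(t,s)^\top. \tag{2.5}
$$

**Definition 2.2.** Let $L\ge1$ and $\delta>0$. A bounded measurable path $M$ on $\mathbb R_+$ is an *$(L,\delta)$-saddle* if (2.3) has a solution on $\mathbb R_+$ with

$$
|P(t)|\le L,\qquad |\Theta(t,s)|\vee|\Psi(s,t)|\le Le^{-\delta(t-s)},\qquad 0\le s\le t.
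$$

A bounded progressively measurable process $M$ is *pathwise determinate* if almost all its paths are $(L,\delta)$-saddles, for some nonrandom $L$ and $\delta$. A compact convex set $\mathcal M$ of matrices is a *saddle set* if all measurable $\mathcal M$-valued paths are $(L,\delta)$-saddles with the same constants.

A saddle is thus an exponential dichotomy [5] whose stable spaces are graphs of bounded slope. The solutions with $y=Px$ decay exponentially, and all others grow exponentially. Hence $P$ is unique, and $P(t)$ depends only on the path after time $t$. We call it the *perfect foresight slope*.

Among $(L,\delta)$-saddles with a common bound, $P(t)$ is a continuous function of the path in $L^1_{\rm loc}$. Indeed, any limit point of the slopes produces bounded solutions of the limit equation. So for a pathwise determinate process, $P(t)$ is a random variable, although in general it anticipates the future. By (2.5), all three notions in Definition 2.2 are preserved by taking adjoints.

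### 2.3 Two models

**Example 2.3 (exchange rate overshooting).** Let $n=m=1$, and let $\mathcal M$ be a compact convex set on which $A\le-\delta$, $D\ge\delta$ and $B,C\ge0$. This is the sign pattern of Dornbusch's model [7] in the overshooting case.

We have $\mathcal R_M(0)\ge0$, and $\mathcal R_M(-L)<0$ for large $L$. The solutions of (2.3) with $P(T)=0$ therefore stay in $[-L,0]$ before time $T$, and a subsequence converges as $T\to\infty$. The limit satisfies $A+BP\le-\delta$ and $D-PB\ge\delta$. Thus $\mathcal M$ is a saddle set.

**Example 2.4 (debt and consumption).** Let debt $X$ accrue interest at a rate $\alpha\in(0,1/100]$. Let consumption $Y$ have price $R$ and expected rate of decline $\beta$. This leads to

$$
\mathcal M_1=\left\{\begin{pmatrix}\alpha&R\\0&-\beta\end{pmatrix}:\ 1\le R\le3,\ \tfrac14\le\beta\le1\right\}.
$$

Along any path, one solution is

$$
y(t)=e^{-\int_0^t\beta},\qquad x(t)=-\int_t^\infty e^{-\alpha(r-t)}R(r)y(r)\,dr .
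$$

Its slope $P=y/x$ lies in $K_1=[-2,-1/12]$, and $\alpha+RP\le-1/20$ for every $P\in K_1$. The solution $(e^{\alpha t},0)$ has deviation $u=-P(t)e^{\alpha t}$, so $\Psi(s,t)\le24e^{-\alpha(t-s)}$. Thus $\mathcal M_1$ is a saddle set.

### 2.4 The main result

A solution on $\mathbb R_+$ is *$p$-stable* if $\sup_t\|\xi(t)\|_p<\infty$. The uncertainty is *transitory* if the whole path of $M$ is $\mathcal F_T$-measurable for some nonrandom $T$.

**Theorem 2.5.** *Fix $n,m\ge1$ and $p\in[1,\infty]$. Consider the systems (2.2) of these dimensions with pathwise determinate coefficients.*

*(i) All of them have a $p$-stable solution for every initial value $X(0)$ if and only if $n=1$ and $p=1$.*

*(ii) All of them have at most one $p$-stable solution for every $X(0)$ if and only if $m=1$ and $p=\infty$.*

*(iii) If $\min(n,m)=1$, those with transitory uncertainty have exactly one $p$-stable solution for every $X(0)$. If $\min(n,m)\ge2$, existence and uniqueness can each fail under transitory uncertainty.*

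*In every case of failure, the coefficient can be chosen to take its values in a saddle set.*

The proof is completed in Section 5.3.

## 3. Solvability Of Finite Horizon Random FBSDEs

### 3.1 Definitions and assumptions

We consider (2.1) on $[0,T]$ with the terminal condition $Y(T)=g(X(T))$. A map $\varphi$ *has slopes in* a set $\mathcal S$ of matrices if $\varphi(z)-\varphi(z')\in\mathcal S(z-z')$ for all $z,z'$. This holds, for instance, if $\mathcal S$ is compact and convex and $\varphi$ is continuously differentiable with Jacobian in $\mathcal S$.

**Hypothesis 3.1.**

(H1) The fields $F$ and $\sigma$ are progressively measurable, and $g$ is $\mathcal F_T$-measurable. They are Lipschitz in the state variables, uniformly in $(t,\omega)$, and $F(\cdot,0)$, $\sigma(\cdot,0)$, $g(0)$ are square integrable. If $n\ge2$, the noise is additive.

(H2) The maps $F(t,\cdot)$ and $g$ have slopes in uniformly bounded compact sets $\mathcal M(t,\omega)$ and $\mathcal G(\omega)$. These sets are progressively measurable and $\mathcal F_T$-measurable, respectively.

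(H3) There is a nonrandom compact convex set $K\subset\mathbb R^{m\times n}$ with the following property, for almost every $\omega$. For every measurable path with $M(t)\in\mathcal M(t,\omega)$ and every $G\in\mathcal G(\omega)$, the solution of (2.3) with $P(T)=G$ exists on $[0,T]$ and stays in $K$.

For estimates that are uniform in $T$ we use one more condition.

(H4) The Riccati solutions in (H3) satisfy $\Theta(t,s)\le Le^{-\delta(t-s)}$ if $n=1$, and $\Psi(s,t)\le Le^{-\delta(t-s)}$ if $m=1$.

Throughout, $\Lambda=\max_{P\in K}|P|$. We quote the standard short-time result; see [1], [6] and [9].

**Lemma 3.2.** *Let $F,\sigma$ satisfy (H1). There are $h>0$ and $\Lambda'\ge\Lambda$, depending only on $\Lambda$, the dimensions and the Lipschitz constants of $F,\sigma$, with the following property. Let $0\le t-s\le h$, and let $\varphi$ be an $\mathcal F_t$-measurable $\Lambda$-Lipschitz field with $\varphi(0)\in L^2$. Then (2.1) on $[s,t]$, with $Y(t)=\varphi(X(t))$, has a unique solution for each $X(s)\in L^2(\mathcal F_s)$. It satisfies $Y(r)=v(r,X(r))$, where $v(r,\cdot)$ is $\mathcal F_r$-measurable, $\Lambda'$-Lipschitz and independent of the initial data, and*

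$$
|v(r,0)|^2\le\Lambda'^2\,E_r\Big[|\varphi(0)|^2+\int_r^t\big(|F(\tau,0)|^2+|\sigma(\tau,0)|^2\big)d\tau\Big].
$$

### 3.2 From pathwise to adapted solvability

**Theorem 3.3.** *Let $\min(n,m)=1$ and assume (H1)–(H3). For every $s\in[0,T]$ and $X(s)\in L^2(\mathcal F_s)$, the system (2.1) with $Y(T)=g(X(T))$ has a unique solution on $[s,T]$. It satisfies $Y(t)=v(t,X(t))$, where the representing field $v(t,\cdot)$ is $\mathcal F_t$-measurable and has slopes in $K$, and $v(t,0)\in L^2$.*

**Proof.** The assertions hold at $s=T$, because $\mathcal G\subset K$. Suppose that they hold for all initial times in $[t,T]$, and let $(t-h)^+\le s\le t$. Lemma 3.2, applied with $\varphi=v(t,\cdot)$, gives existence and uniqueness on $[s,T]$. It also extends $v$ to this interval with Lipschitz constant $\Lambda'$. Since $h$ is fixed, it remains only to prove that $v(s,\cdot)$ has slopes in $K$.

Let $\hat\xi$ be the difference of the solutions started at time $s$ from two rational points $x\ne x'$. By (H2) and Filippov's measurable selection lemma, there are a progressively measurable selection $M$ of $\mathcal M$ and an $\mathcal F_T$-measurable selection $G$ of $\mathcal G$ such that

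$$
d\hat\xi=M\hat\xi\,dr+dN,\qquad \hat Y(T)=G\hat X(T),
$$

where $N$ is a square integrable martingale. Let $P$ be the solution of (2.3) for $(M,G)$, computed separately for each $\omega$. By (H3) it takes values in $K$.

*Case $n=1$.* We may assume $x>x'$. Since $|\hat Y|\le\Lambda'|\hat X|$, the process $\hat X$ solves a scalar linear homogeneous SDE with bounded coefficients. Hence it stays positive. Lemma 2.1(a) and (2.4) give, for $s\le r\le T$,

$$
\binom{\hat X(r)}{\hat Y(r)}=E_r\left[\rho(r)\binom{1}{P(r)}\right],\qquad
\rho(r):=\frac{\hat X(T)}{\Theta(T,r)}>0. \tag{3.1}
$$

Therefore

$$
\frac{v(s,x)-v(s,x')}{x-x'}=\frac{E_s[\rho(s)P(s)]}{E_s[\rho(s)]}\in K,
$$

because $K$ is closed and convex. Continuity extends this to all $x,x'$. The theorem is now proved for $n=1$.

*Case $m=1$, with additive noise.* Here $\hat\xi$ solves (2.2). Consider on $[s,T]$ the linear system with coefficient $M^\dagger$ and terminal condition $Y^\dagger(T)=-G^\top X^\dagger(T)$. It has one forward variable. By (2.5) it satisfies (H1)–(H3), with singletons in (H2) and with $-K^\top$ in place of $K$.

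The first case provides a solution with $X^\dagger(s)=1$. Comparing it with the zero solution shows that $X^\dagger>0$ and $Y^\dagger=-\Pi^\top X^\dagger$, with $\Pi$ adapted and $K$-valued. Put $q=X^\dagger(T)$. Lemma 2.1(b) gives

$$
\hat Y(s)-\Pi(s)\hat X(s)=E_s\big[q\,\big(\hat Y(T)-G\hat X(T)\big)\big]. \tag{3.2}
$$

The right side vanishes, so $v(s,x)-v(s,x')\in K(x-x')$. Continuity again extends this to all $x,x'$. $\square$

The two identities in this proof also carry decay estimates.

**Proposition 3.4.** *Assume (H1)–(H4).*

*(a) If $n=1$, the difference of two solutions on $[s,T]$ with terminal field $g$ satisfies*

$$
E_s|\hat X(t)|\le Le^{-\delta(t-s)}|\hat X(s)|,\qquad s\le t\le T .
$$

*(b) Let $m=1$ and let the noise be additive. Let $\hat\xi$ be the difference of two solutions of (2.1) on $[s,T]$ with arbitrary terminal values, and let $G$ be any $\mathcal F_T$-measurable selection of $\mathcal G$. Then (3.2) holds for some $\mathcal F_s$-measurable $\Pi(s)\in K$ and some $q$ with*

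$$
0<q\le e^{c(T-s)},\qquad E_s\,q\le Le^{-\delta(T-s)}.
$$

*The constant $c$ depends only on $\Lambda$ and the bound on $\mathcal M$.*

**Proof.** (a) The sign of $\hat X$ is constant in time and $\mathcal F_s$-measurable. Multiplying by it, we may use (3.1) with $\rho\ge0$. Since $\rho(t)=\Theta(t,s)\rho(s)$,

$$
E_s\hat X(t)=E_s[\Theta(t,s)\rho(s)]\le Le^{-\delta(t-s)}E_s\rho(s)=Le^{-\delta(t-s)}\hat X(s).
$$

(b) The derivation of (3.2) did not use the terminal value of $\hat\xi$. The first bound on $q$ follows from the linear ODE for $X^\dagger$. The second is (a) for the adjoint system, in view of (2.5). $\square$

**Corollary 3.5.** *Let $\min(n,m)=1$, and let $\mathcal M,\mathcal G$ be nonrandom compact convex sets. The following are equivalent.*

*(a) For every $s<T$, every measurable $M:[s,T]\to\mathcal M$ and every $G\in\mathcal G$, the problem $\dot\xi=M\xi$, $x(s)=0$, $y(T)=Gx(T)$ has only the zero solution.*

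*(b) Every system satisfying (H1) and (H2) with these sets is uniquely solvable on every interval $[s,T]$, from every initial value.*

**Proof.** Deterministic linear systems belong to the class in (b), so (b) implies (a). Under (a), the upper block of $\Phi(s,T)\binom IG$ is invertible for all $(s,M,G)$. The lower block multiplied by the inverse of the upper one solves (2.3). The $\mathcal M$-valued paths form a weak-$*$ compact set, and $\Phi(s,T)$ is jointly continuous in $s$ and the path. The Riccati solutions are therefore uniformly bounded, and (H3) holds with a ball $K$. $\square$

Remark 5.6 shows that (a) does not imply (b) when $\min(n,m)\ge2$.

## 4. Infinite Horizon Random FBSDEs And Pricing Rules

### 4.1 The linear case

The perfect foresight slope cannot serve as a terminal condition, because it is not adapted. The next lemma allows us to average it.

Fix $K$, $L$ and $\delta$. Call $G$ *admissible* for a path $M$ on $[0,T]$ if the solution of (2.3) with $P(T)=G$ exists on $[0,T]$, stays in $K$ and obeys the bounds in (H4).

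**Lemma 4.1.** *If $\min(n,m)=1$, admissibility is described by countably many non-strict affine inequalities in $G$, whose coefficients depend continuously on the path on $[0,T]$. In particular, the admissible set is closed and convex.*

**Proof.** Let $n=1$ and $(x(t),y(t))=\Phi(t,T)\binom1G$. This vector is nonzero and affine in $G$. The Riccati solution exists and stays in $K$ exactly when $x(t)\ge0$ and $y(t)\in x(t)K$ for all $t$. In that case $x>0$ and $\Theta(t,s)=x(t)/x(s)$. The required inequalities are therefore

$$
x(t)\ge0,\qquad \langle e,y(t)\rangle\le x(t)\max_{P\in K}\langle e,P\rangle,\qquad x(t)\le Le^{-\delta(t-s)}x(s),
$$

for rational $s\le t$ and rational vectors $e$. For $m=1$, apply this to $(M^\dagger,-G^\top)$. For $n=m=1$, use both families. $\square$

**Theorem 4.2.** *Let $M$ be pathwise determinate with constants $(L,\delta)$. Let $K$ be a compact convex set that almost surely contains all its perfect foresight slopes. Then (2.2) has the following properties.*

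*(i) If $n=1$, then for every $x$ there is a solution with $X(0)=x$, $Y(t)\in X(t)K$ and $E|X(t)|\le Le^{-\delta t}|x|$. It tends to zero almost surely.*

*(ii) If $m=1$, every solution with $X(0)=0$ and $\liminf_{t\to\infty}e^{-\delta t}\|\xi(t)\|_\infty=0$ vanishes.*

*(iii) If $\min(n,m)=1$ and the uncertainty is transitory, then for every $x$ there is a solution with $X(0)=x$ and $\|\xi(t)\|_\infty\le ce^{-\delta t}|x|$. It is the only solution from $x$ with $\liminf_{t\to\infty}e^{-\delta t}\|\xi(t)\|_1=0$.*

**Proof.** For each $T$, the slope $P(T)$ is almost surely admissible. The inequalities of Lemma 4.1 have bounded $\mathcal F_T$-measurable coefficients, so $G_T:=E_T[P(T)]$ is admissible too. Hence (2.2) with $Y(T)=G_TX(T)$ satisfies (H1)–(H4).

(i) By linearity we may take $x=1$. For integer $k$, let $\xi^k$ be the solution on $[0,k]$ with terminal slope $G_k$. Comparison with the zero solution gives

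$$
X^k(t)\ge0,\qquad Y^k(t)\in X^k(t)K,\qquad EX^k(t)\le Le^{-\delta t}. \tag{4.1}
$$

Gronwall's inequality gives $|\xi^k(t)|\le ce^{ct}$, uniformly in $k$. Along a diagonal subsequence, $\xi^k(j)$ converges weakly in $L^2$ to some $\zeta_j$, for every integer $j$. By Lemma 2.1(a), for $t\le j$ the variables $\xi^k(t)$ converge weakly to

$$
\xi(t):=\Phi(t,0)\,E_t[\Phi(0,j)\zeta_j].
$$

In particular this definition does not depend on $j$. The process $\xi$ has a continuous version with $d\xi=M\xi\,dt+dN$, where $N$ is a Brownian martingale that is square integrable on compact intervals.

The identity $X^k(t)=1+\int_0^t(AX^k+BY^k)\,dr$ passes to the weak limit. So the first component of $N$ vanishes, and $\xi$ solves (2.2). The constraints (4.1) are closed and convex in $L^2$, so they also pass to the limit. Finally, $\sup_{[j,j+1]}|\xi|\le cX(j)$ and $\sum_jEX(j)<\infty$, which gives almost sure convergence.

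(ii) Proposition 3.4(b) yields

$$
|Y(s)|\le\Lambda|X(s)|+L(1+\Lambda)e^{-\delta(T-s)}\|\xi(T)\|_\infty .
$$

Letting $T\to\infty$ along a suitable sequence gives $|Y|\le\Lambda|X|$. Gronwall's inequality then gives $X=0$, and so $Y=0$.

(iii) Let the path of $M$ be $\mathcal F_T$-measurable. Then so is $P$, and $G_t=P(t)$ for $t\ge T$. Solve the system on $[0,T]$, where the solution is bounded by $c|x|$, and continue it by $\dot\xi=M\xi$. This gives the asserted solution.

For any solution and $T\le t\le r$, Lemma 2.1(a) and (2.4) give

$$
Y(t)-P(t)X(t)=E_t\big[\Psi(t,r)\big(Y(r)-P(r)X(r)\big)\big].
$$

Under the growth condition, the right side tends to zero in $L^1$ along a sequence $r\to\infty$. Thus $Y(t)=G_tX(t)$, and Theorem 3.3 gives uniqueness on $[0,t]$ for every $t\ge T$. $\square$

### 4.2 Nonlinear models with one asset

**Theorem 4.3.** *Let $m=1$, let $\mathcal M$ be a saddle set, and let $K$ be the closed convex hull of the perfect foresight slopes of its paths. Suppose that $F$ and $\sigma$ are progressively measurable, that $F$ has slopes in $\mathcal M$, that the noise is additive, and that $F(\cdot,0)$ and $\sigma$ are bounded.*

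*(i) There are $\mathcal F_t$-measurable fields $v(t,\cdot)$, with slopes in $K$ and $\sup_t\|v(t,0)\|_\infty<\infty$, such that from every $(s,x)$ the system (2.1) has a solution on $[s,\infty)$ with $Y(t)=v(t,X(t))$.*

*(ii) Two solutions on $\mathbb R_+$ with the same $X(0)$ and a uniformly bounded difference coincide.*

*(iii) If also $n=1$, the solutions in (i) started at time $0$ are $1$-stable. The difference of two of them satisfies $E|\hat X(t)|\le Le^{-\delta t}|\hat X(0)|$.*

**Proof.** An $\mathcal M$-valued path on $[0,T]$ may be continued by any other $\mathcal M$-valued path, and the result is a saddle. Hence every perfect foresight slope is admissible for it. By Lemma 4.1, so is every $G\in K$. Thus (H1)–(H4) hold with $\mathcal G=K$ on every horizon. Assertion (ii) now follows exactly as in Theorem 4.2(ii).

(i) For an $\mathcal F_t$-measurable field $g$ with slopes in $K$ and $g(0)\in L^2$, let $S_{s,t}g$ be the representing field at time $s$ for the terminal field $g$ at time $t$. It has slopes in $K$, and $S_{s,t}S_{t,T}=S_{s,T}$ by uniqueness.

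Let $X,X'$ start from $x$ at time $s$ and correspond to two terminal fields $g,g'$. In Proposition 3.4(b), choose $G$ so that $g(X(t))-g(X'(t))=G\hat X(t)$. This gives

$$
S_{s,t}g(x)-S_{s,t}g'(x)=E_s\big[q\,(g-g')(X'(t))\big]. \tag{4.2}
$$

Consequently, for constants $a\ge0$,

$$
g\le g'+a\quad\Longrightarrow\quad S_{s,t}g\le S_{s,t}g'+Le^{-\delta(t-s)}a. \tag{4.3}
$$

Put $H(x)=\max_{P\in K}Px$ and $\underline H(x)=\min_{P\in K}Px$. Both have slopes in $K$, and any $g$ with slopes in $K$ satisfies $\underline H\le g-g(0)\le H$. By the estimate in Lemma 3.2 there is therefore a constant $c_1$ such that

$$
S_{s,t}H\le H+c_1,\qquad S_{s,t}\underline H\ge\underline H-c_1,\qquad\text{whenever }t-s\le h .
$$

Let $t_j=(s+jh)\wedge T$. By (4.3),

$$
S_{s,t_{j+1}}H\le S_{s,t_j}H+Lc_1e^{-\delta jh},
$$

and there is a symmetric lower bound for $\underline H$. Summing over $j$ gives, with $c_2=Lc_1/(1-e^{-\delta h})$,

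$$
\underline H-c_2\le S_{s,T}\underline H\le S_{s,T}H\le H+c_2,\qquad s\le T. \tag{4.4}
$$

One more application of (4.3) shows that

$$
S_{s,T'}H\le S_{s,T}H+Lc_2e^{-\delta(T-s)},\qquad T'\ge T.
$$

Thus the upper limit of $S_{s,k}H$, as the integer $k$ tends to infinity, is at most its lower limit. The limit $v(s,\cdot)$ has slopes in $K$, and $|v(s,0)|\le c_2$.

Apply (4.2) with $g=S_{t,k}H$ and $g'=v(t,\cdot)$. The variable $X'(t)$ does not depend on $k$, and $q$ is bounded uniformly in $k$. By (4.4) and dominated convergence, $v(s,\cdot)=S_{s,t}v(t,\cdot)$. The finite horizon solutions with terminal fields $v(T,\cdot)$ are therefore consistent in $T$, which proves (i).

(iii) The estimate on $\hat X$ is Proposition 3.4(a). To prove stability, let $X^j$ be the forward component of the solution started from $0$ at time $jh$. Since $|v(t,x)|\le c_2+\Lambda|x|$, we have $E|X^j(t)|\le c$ on $[jh,(j+1)h]$, uniformly in $j$. For $t\in[kh,(k+1)h]$, Proposition 3.4(a) gives

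$$
E|X^0(t)|\le E|X^k(t)|+\sum_{j<k}E|X^j(t)-X^{j+1}(t)|\le c+cL\sum_{j<k}e^{-\delta(t-(j+1)h)} .
$$

This is bounded in $t$. Other initial values are covered by the estimate on $\hat X$. $\square$

**Remark 4.4.** In the notation of [12], the Dornbusch model has the sign pattern of Example 2.3 when its structural parameters are positive and $\nu\eta+\phi\vartheta\le1$. Theorem 4.3 allows them to fluctuate arbitrarily in a compact part of this region, with bounded money supply and volatility. The sufficient condition of [12] requires $\nu\eta+\phi\vartheta>1/2$ there, even for constant parameters.

## 5. Decaying Bubbles And Explosive Economies

In this section $W$ denotes one component of the Brownian motion.

**Definition 5.1.** An *$L^p$-bubble* is a solution of (2.2) on $\mathbb R_+$ such that $X(0)=0$, $Y(0)\ne0$, and $\|\xi(t)\|_p$ decays exponentially.

A bubble destroys uniqueness. In Section 5.3 we show that it also destroys existence for the adjoint system.

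### 5.1 Persistent uncertainty

In both constructions below, an asset oscillates like $\cos W$ and is multiplied by the coefficient $R=2+\cos W$. The product has long-run mean $1/2$, and this mean offsets a weak instability.

**Proposition 5.2.** *Let $n=m=1$ and $1\le p<\infty$. There is a coefficient process with values in a saddle set that has an $L^p$-bubble.*

**Proof.** Let $\gamma=1/(100p)$, and take $\alpha=\gamma/4$ in Example 2.4. Define

$$
R=2+\cos W,\qquad \ell=\alpha-\gamma R\cos W,\qquad \beta=\tfrac12-\ell .
$$

Since $|\ell|\le4\gamma$, the coefficient lies in $\mathcal M_1$. Put

$$
X^*(t)=\exp\int_0^t\ell(r)\,dr,\qquad Y^*(t)=-\gamma X^*(t)\cos W(t).
$$

Itô's formula gives

$$
dX^*=(\alpha X^*+RY^*)\,dt,\qquad dY^*=-\beta Y^*dt+\gamma X^*\sin W\,dW,
$$

so $\xi^*$ is a solution.

Let $\chi(w)=4\cos w+\frac14\cos2w$. Then $(2+\cos w)\cos w=\frac12-\frac12\chi''(w)$, and hence

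$$
\log X^*(t)=-\frac{\gamma t}4+\gamma\big(\chi(W(t))-\chi(0)\big)-\gamma\int_0^t\chi'(W)\,dW .
$$

Since $\chi\le\chi(0)$ and $|\chi'|\le9/2$,

$$
\|X^*(t)\|_p\le\exp\Big(-\frac{\gamma t}{4}+\frac{81}{8}p\gamma^2t\Big)\le e^{-\gamma t/8}.
$$

Theorem 4.2(i) gives a second solution $\bar\xi$, with $\bar X(0)=1$ and $\bar Y\in\bar XK_1$. By Example 2.4 it satisfies $0<\bar X(t)\le e^{-t/20}$. Moreover $\bar Y(0)\le-1/12<-\gamma=Y^*(0)$. So $\xi^*-\bar\xi$ is an $L^p$-bubble. $\square$

With two assets, the bubble can decay uniformly in $\omega$.

**Proposition 5.3.** *Let $n=1$, $m=2$ and $\varepsilon=1/100$. There is a coefficient process with values in a saddle set that has an $L^\infty$-bubble $\xi$ with*

$$
|\xi(t)|\le ce^{-\varepsilon t},\qquad X(t)\ge e^{-\varepsilon t}-e^{-t/10}. \tag{5.1}
$$

**Proof.** Let $\beta=\frac12+\varepsilon$ and

$$
\mathcal M_2=\left\{\begin{pmatrix}a&1&0\\0&\varepsilon&R\\0&0&-\beta\end{pmatrix}:\ \frac\varepsilon2\le a\le2\varepsilon,\ 1\le R\le3\right\}.
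$$

We first check that this is a saddle set. Along any path, one solution is

$$
y_2(t)=e^{-\beta t},\qquad y_1(t)=-\int_t^\infty e^{-\varepsilon(r-t)}R(r)y_2(r)\,dr,\qquad x(t)=-\int_t^\infty e^{-\int_t^ra}\,y_1(r)\,dr .
$$

It satisfies

$$
\frac1{\beta+\varepsilon}\le-\frac{y_1}{y_2}\le\frac3{\beta+\varepsilon},\qquad
\frac1{(\beta+\varepsilon)(\beta+2\varepsilon)}\le\frac{x}{y_2}\le\frac3{(\beta+\varepsilon)\beta}.
$$

Hence its slope $P=(y_1/x,\,y_2/x)$ lies in $K_2=[-2,-\frac16]\times[\frac1{12},1]$. On $K_2$ we have $a+P_1\le-1/10$, which bounds $\Theta$.

To bound $\Psi$, note that the plane $\{y_2=0\}$ is invariant. Solutions in it satisfy, for $s\le t$,

$$
|y_1(s)|=e^{-\varepsilon(t-s)}|y_1(t)|,\qquad |x(s)|\le e^{-\varepsilon(t-s)/2}\Big(|x(t)|+\frac2\varepsilon|y_1(t)|\Big).
$$

Their deviation is $u=(y_1-P_1x,\,-P_2x)$. The map $(x,y_1)\mapsto u$ and its inverse are bounded uniformly for $P\in K_2$. So $|\Psi(s,t)|\le ce^{-\varepsilon(t-s)/2}$, and $\mathcal M_2$ is a saddle set.

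Now let

$$
\psi(w)=-2\varepsilon-\frac{32\varepsilon^2}{1+4\varepsilon}\cos w-\frac{2\varepsilon^2}{1+\varepsilon}\cos2w .
$$

Comparing Fourier coefficients gives

$$
\tfrac12\psi''-2\varepsilon\psi=8\varepsilon^2(2+\cos w)\cos w. \tag{5.2}
$$

Choose $a=-\varepsilon-\psi(W)$ and $R=2+\cos W$. Since $|a-\varepsilon|\le34\varepsilon^2<\varepsilon/2$, the coefficient lies in $\mathcal M_2$. The process

$$
\xi^*(t)=e^{-\varepsilon t}\big(1,\ \psi(W(t)),\ 8\varepsilon^2\cos W(t)\big)
$$

solves (2.2). The first equation holds by the choice of $a$, the second by (5.2), and the third by the choice of $\beta$.

Theorem 4.2(i) gives a solution $\bar\xi$ with $\bar X(0)=1$ and $\bar Y\in\bar XK_2$, so that $0<\bar X(t)\le e^{-t/10}$. Also $\bar Y_1(0)\le-1/6<\psi(0)$. The difference $\xi=\xi^*-\bar\xi$ has the stated properties. $\square$

### 5.2 Transitory uncertainty

A second fundamental lets us end the last bubble at a fixed date. We need a version of the classical roughness of dichotomies [5].

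**Lemma 5.4.** *If $\mathcal M$ is a saddle set, then so is every compact convex set contained in a sufficiently small neighbourhood of $\mathcal M$.*

**Proof.** Using the nearest point projection, write a path as $M+\Delta$, with $M$ valued in $\mathcal M$ and $|\Delta|\le\kappa$. Let $P,\Theta,\Psi$ belong to $M$. Then $P+Q$ solves the perturbed Riccati equation whenever $Q$ is a bounded solution of

$$
Q(s)=-\int_s^\infty\Psi(s,t)\,\big[\mathcal R_\Delta(P+Q)-QBQ\big](t)\,\Theta(t,s)\,dt .
$$

For $|Q|\le r\le1$, the bracket is $O(\kappa+r^2)$ and its Lipschitz constant in $Q$ is $O(\kappa+r)$. For small $\kappa$, the right side is therefore a contraction of a ball of radius $O(\kappa)$ in the supremum norm. The matrices $A+BP$ and $D-PB$ change by $O(\kappa)$. By Gronwall's inequality, the new propagators are bounded by $Le^{-\delta(t-s)/2}$ for small $\kappa$. All constants are uniform over paths. $\square$

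Adding a decoupled fundamental with $\dot x=-ax$, or a decoupled asset with $\dot y=ay$, where $a>0$, also preserves saddle sets.

**Proposition 5.5.** *Let $n=m=2$. There is a coefficient process with values in a saddle set, equal to a nonrandom constant matrix after a nonrandom time, that has an $L^\infty$-bubble.*

**Proof.** Add a fundamental $X_0$ to the system of Proposition 5.3, and consider

$$
\mathcal M_3=\left\{\begin{pmatrix}-\varepsilon/2&k^\top\\ l&M\end{pmatrix}:\ M\in\mathcal M_2,\ \ k,l\in\mathbb R^3,\ \ |k|,|l|\le\kappa\right\}.
$$

By Lemma 5.4 we can fix $\kappa>0$ so that this is a saddle set. Fix $M_0\in\mathcal M_2$, and let $T\ge1$ be chosen below. We define the coefficient and a solution $(X_0,\tilde\xi)$ in three stages.

*On $[0,T)$*, let $M$ and $\tilde\xi=\xi$ be the coefficient and the bubble of Proposition 5.3. Take $k=(\kappa,0,0)$, $l=0$ and $X_0(0)=0$. By (5.1),

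$$
X_0(T)=\kappa\int_0^Te^{-\varepsilon(T-r)/2}X(r)\,dr\ge ce^{-\varepsilon T/2},
$$

with $c$ independent of $T$.

*On $[T,T+1)$*, take $M=M_0$, $k=0$ and

$$
X_0(t)=e^{-\varepsilon(t-T)/2}X_0(T),\qquad \tilde\xi(t)=(T+1-t)\,\xi(T),\qquad l(t)=-\frac{\xi(T)+M_0\tilde\xi(t)}{X_0(t)} .
$$

These processes are adapted and satisfy the equations with $Z=0$. Since $|\xi(T)|\le ce^{-\varepsilon T}$, we have $|l|\le ce^{-\varepsilon T/2}$. Choose $T$ so large that this is at most $\kappa$.

*On $[T+1,\infty)$*, take $M=M_0$ and $k=l=0$. Put $\tilde\xi=0$, and let $X_0$ continue to decay at rate $\varepsilon/2$.

Both fundamentals start from zero, the assets do not, and the solution decays exponentially in $L^\infty$. $\square$

### 5.3 Proof of Theorem 2.5

The positive assertions follow from Theorem 4.2 and linearity.

Adding decoupled coordinates, on which the solution is zero, preserves bubbles. Propositions 5.2, 5.3 and 5.5 therefore give coefficients valued in saddle sets that have:

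- an $L^p$-bubble, for any given $p<\infty$, in all dimensions $(n,m)$;
- an $L^\infty$-bubble whenever $m\ge2$;
- an $L^\infty$-bubble, under transitory uncertainty, whenever $n,m\ge2$.

This proves all the asserted failures of uniqueness.

For existence, let $p'$ be the exponent conjugate to $p$. Suppose that $M$ has dimensions $(m,n)$ and an $L^{p'}$-bubble $\xi$. Its adjoint has dimensions $(n,m)$. By Lemma 2.1(b) and Hölder's inequality, every solution $\xi^\dagger$ of the adjoint system satisfies

$$
|\langle Y(0),X^\dagger(0)\rangle|\le\|\xi(t)\|_{p'}\,\|\xi^\dagger(t)\|_p,\qquad t\ge0 .
$$

The vector $Y(0)$ is nonrandom and nonzero. If $X^\dagger(0)$ is not orthogonal to it, every solution grows exponentially in $L^p$.

The three families above provide such a bubble when $p>1$, when $n\ge2$, and under transitory uncertainty when $n,m\ge2$, respectively. Adjoints of saddle sets are saddle sets, so the proof is complete. $\square$

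**Remark 5.6.** Theorem 3.3 and Corollary 3.5 fail whenever $n,m\ge2$. Take $\mathcal M=\mathcal M_3$, the horizon $T+1$ and $\mathcal G=\{G_0\}$, where $G_0$ is the perfect foresight slope of the final constant matrix in Proposition 5.5. Continuing any path by that matrix shows that (H3) holds, and with it condition (a) of the corollary.

The bubble is bounded after time $T+1$, so it satisfies the terminal condition. Thus uniqueness fails. For the adjoint system with terminal slope $-G_0^\top$, the martingale of Lemma 2.1(b) vanishes at time $T+1$. That system therefore has no solution unless $X^\dagger(0)$ is orthogonal to $Y(0)$. Higher dimensions follow by adding decoupled coordinates.

**Remark 5.7.** Solutions in [12] are sought in the class $\mathbb M^2_\lambda$, defined by $E\int_0^\infty e^{\lambda t}(|\xi|^2+|Z|^2)\,dt<\infty$. An $L^2$-bubble belongs to $\mathbb M^2_0$, the bound on $Z$ coming from Itô's formula for $|Y|^2$. An exponentially growing adjoint solution does not belong to it. Replacing $M$ by $M-\frac\lambda2I$ transfers both examples to any given $\lambda$. So even for $n=m=1$, existence and uniqueness in $\mathbb M^2_\lambda$ can each fail, although every realization is uniquely solvable in the corresponding deterministic weighted space.

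## 6. Conclusion

For linear saddlepoint systems with bounded random coefficients, we have determined when uniform determinacy under perfect foresight guarantees existence or uniqueness of $L^p$-bounded solutions. One fundamental gives an equilibrium that is stable in mean, and one asset excludes bounded bubbles. Either is enough for determinacy when the uncertainty is transitory. With at least two of each, even transitory uncertainty can destroy existence or uniqueness.

Some nonlinear questions remain open. Theorem 4.3 gives uniqueness only among solutions at bounded distance from one another, and we do not know whether its pricing rule is the only one with slopes in $K$ and bounded intercept. We also have no nonlinear infinite horizon existence theorem for one fundamental and several assets, because the weak limit in Theorem 4.2(i) uses linearity.
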